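\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=30mm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nb}{\overline{N}^1}

\begin{document}

\title{A Short Proof of the Limit Theorem for Imbalanced Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the majority class of a logistic regression is replicated indefinitely, the estimated slopes converge, under a strong overlap condition, to the maximizer of a rescaled likelihood. The same condition is necessary and sufficient for this maximizer to exist. We give a one-page proof of this theorem, stated by Runge for binary predictors. The normal equations and their limit are written as a single system, and their solutions are compared by subtraction, using the inequality $1/a\ge 2-a$. The proof needs no duality, no Hessian and no theorem on the convergence of maximizers. It holds for arbitrary real predictors and gives an explicit error bound of order $1/s$, where $s$ is the ratio of the class sizes.
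\end{abstract}

MS classification: Primary 62J12; secondary 62F12.

\section{Introduction}

A binary data set is imbalanced when one class is much larger than the other. Owen \cite{Owen} let the size of the majority class tend to infinity and showed that, if this class surrounds the minority mean, the logistic intercept diverges while the slopes converge to the solution of an exponential tilting equation. Glasserman and Li \cite{GL} extended this result to other losses.

Runge \cite{Runge} studied the case where the imbalance is produced by replicating the observed majority class. His main result has two parts: the limit of the estimate solves a system of tilting equations \cite[Theorem 3.1]{Runge}, and this system has a unique solution exactly when a strong overlap condition holds \cite[Theorem 3.2]{Runge}. He proves the first part with the help of Owen's theorem. For the second, he uses the Hessian of the log-sum-exp function, a formula for the conjugate of a composite convex function, optimality conditions for an entropy problem and a coercivity argument.

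A shorter proof can be assembled from the literature. The second part is a form of Birch's theorem on log-linear models \cite{Birch,Haberman}, which follows from strict convexity and coercivity (see \cite[Proposition 1.2]{Bihan} and \cite[Proposition 19]{Dymetman} for recent concise accounts). Silvapulle's theorem \cite{Silvapulle} gives the existence of the logistic estimate at finite imbalance. Convergence then follows as in the closest earlier work, by Fithian and Hastie \cite[Section 4]{FH}: they shift the intercept, show that the log-likelihood tends to a Poisson log-likelihood, and invoke the convergence of maximizers of concave functions. This is the simplest complete route that we know.

Our proof compares the solutions directly and takes no limit of likelihoods. The Hessian is replaced by the monotonicity of one real function. Both existence statements come from one two-line bound. The convergence of the likelihoods and the theorem on their maximizers are replaced by an inequality in one variable, which also gives an explicit rate. Beyond the differentiation of elementary functions, the only analytic tool is the extreme value theorem.

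Several ingredients are borrowed. The shift of the intercept appears in \cite{WS,FH}. Bounding level sets by means of a positive vector with the prescribed moments is classical \cite{Haberman}, and we claim no novelty for the existence criterion taken alone, whose known proofs are already brief. Pairing a difference of equations with the difference of their solutions is the usual argument for monotone maps, and exponential lower bounds akin to Lemma \ref{ineq} underlie Bach's analysis of the logistic loss \cite{Bach}. Our contribution is the direct comparison, and the resulting elementary proof of the whole theorem.

The paper is organized as follows.
\begin{itemize}
\item In Section \ref{sec2}, we put the normal equations in a form that keeps its meaning at infinite imbalance, and show that they have at most one solution.
\item In Section \ref{sec3}, we state and prove the theorem. We then recover in a few lines the rescaling of the likelihood and the first order term of \cite{Runge}.
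\end{itemize}

\section{The logistic regression with a replicated class}
\label{sec2}

\subsection{Normal equations and their limit}

For $\theta\in\R^{p+1}$ we write $\theta=(\theta_0,\tilde\theta)$, with $\tilde\theta\in\R^p$. Let $x_i=(1,\tilde x_i)$, $1\le i\le q_0$, be the rows of the design matrix $I_0$ of class $0$, and $y_j=(1,\tilde y_j)$, $1\le j\le q_1$, those of the design matrix $I_1$ of class $1$. They are observed $n^0_i>0$ and $n^1_j>0$ times, and the class sizes are $|n^0|$ and $|n^1|$. We set
\[
w_i=\frac{n^0_i}{|n^0|}\,,\qquad v_j=\frac{n^1_j}{|n^1|}\,,\qquad s=\frac{|n^0|}{|n^1|}\,,\qquad m=\sum_j v_jy_j=(1,\Nb)\,.
\]
Replicating class $0$ increases $s$ and leaves $w$, $v$ and $m$ unchanged.

As in \cite{Runge}, \emph{the matrix $I_0$ is assumed throughout to have rank $p+1$}. Hence
\[
\|\theta\|=\max_i|x_i\cdot\theta|
\]
is a norm on $\R^{p+1}$. We fix a number $\kappa$ such that $|y_j\cdot\theta|\le\kappa\|\theta\|$ for all $j$ and $\theta$; one can take $\kappa=1$ if every row of $I_1$ is a row of $I_0$. The predictors need not be binary, and nothing is assumed about the rank of $I_1$.

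If $L$ is the logistic likelihood, a maximum likelihood estimate (MLE) is a minimizer of
\[
l_s(\beta)=-\frac{\log L(\beta)}{|n^1|}=s\sum_i w_i\log\big(1+e^{x_i\cdot\beta}\big)+\sum_j v_j\log\big(1+e^{-y_j\cdot\beta}\big)\,.
\]
We introduce
\[
\varepsilon=\frac1s\,,\qquad \theta=(\beta_0+\log s,\ \tilde\beta)\,,\qquad g_\varepsilon(t)=\frac{1}{\varepsilon+e^{-t}}\,.
\]
For every row $x$ of $I_0$ or $I_1$ we have $1/(1+e^{-x\cdot\beta})=\varepsilon g_\varepsilon(x\cdot\theta)$. The normal equations $\nabla l_s(\beta)=0$ therefore read
\begin{equation}
\label{normal}
\sum_i w_i\,g_\varepsilon(x_i\cdot\theta)\,x_i+\varepsilon\sum_j v_j\,g_\varepsilon(y_j\cdot\theta)\,y_j=m\,.
\end{equation}
This system still makes sense for $\varepsilon=0$, where it becomes
\begin{equation}
\label{zero}
\sum_i w_i\,e^{x_i\cdot\theta}\,x_i=m\,.
\end{equation}
Write $b=\tilde\theta$. The first coordinate of (\ref{zero}) determines the intercept,
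\begin{equation}
\label{intercept}
\theta_0=-\log\sum_i w_ie^{\tilde x_i\cdot b}\,,
\end{equation}
and the other coordinates are then the \emph{limit imbalanced equations} of \cite{Runge}:
\begin{equation}
\label{limit}
\frac{\sum_i w_i\,e^{\tilde x_i\cdot b}\,\tilde x_i}{\sum_i w_i\,e^{\tilde x_i\cdot b}}=\Nb\,.
\end{equation}
Thus the solutions of (\ref{zero}) and (\ref{limit}) are in one-to-one correspondence.

\subsection{Uniqueness}

\begin{proposition}
\label{unique}
For every $\varepsilon\ge0$, the system (\ref{normal}) has at most one solution.
\end{proposition}

\begin{proof}
Subtract the equations for two solutions $\theta$ and $\theta'$, and take the scalar product with $\theta-\theta'$. We obtain a vanishing sum of terms $(g_\varepsilon(t)-g_\varepsilon(t'))(t-t')$, with weights $w_i>0$ and $\varepsilon v_j\ge0$. As $g_\varepsilon$ is strictly increasing, such a term is positive unless $t=t'$. Hence $x_i\cdot\theta=x_i\cdot\theta'$ for all $i$, that is, $\|\theta-\theta'\|=0$.
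\end{proof}

\section{The limit imbalanced problem}
\label{sec3}

\subsection{Strong overlap condition and convergence}

The \emph{strong overlap condition} asks for numbers $\lambda_1,\dots,\lambda_{q_0}$ such that
\begin{equation}
\label{overlap}
\lambda_i>0\ \text{ for all } i\,,\qquad \sum_i\lambda_i=1\,,\qquad \sum_i\lambda_i\tilde x_i=\Nb\,.
\end{equation}
The two equalities together say that $\sum_i\lambda_ix_i=m$. The \emph{rescaled likelihood} is
\[
L^*(b)=\prod_j\left(\frac{e^{\tilde y_j\cdot b}}{\sum_i w_ie^{\tilde x_i\cdot b}}\right)^{n^1_j}=Z(b)^{-|n^1|}\,,\qquad\text{where}\quad Z(b)=\sum_i w_i\,e^{(\tilde x_i-\Nb)\cdot b}\,.
\]
The next statement contains Theorems 3.1 and 3.2 of \cite{Runge}.

\begin{thm}
\label{main}
\begin{enumerate}
\item[(a)] The equations (\ref{limit}) have a solution $b^*\in\R^p$ if and only if the strong overlap condition holds. This solution is unique, and it is the unique maximizer of $L^*$.
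\item[(b)] Under this condition, the MLE $\hat\beta(s)$ exists and is unique for every $s>0$. Let $\theta^*=(\theta_0^*,b^*)$ be the solution of (\ref{zero}), and put
\[
C=\frac{\sum_i w_ie^{2x_i\cdot\theta^*}+\kappa\sum_j v_je^{y_j\cdot\theta^*}}{\min_i w_ie^{x_i\cdot\theta^*}}\,.
\]
Then, for all $s>C$,
\begin{equation}
\label{bound}
\big\|\hat\beta(s)-(\theta_0^*-\log s,\ b^*)\big\|\le\log\frac{s}{s-C}\,.
\end{equation}
In particular, as $s\to+\infty$, the intercept tends to $-\infty$ and the slopes tend to $b^*$ with an error $O(1/s)$.
\end{enumerate}
\end{thm}

\begin{remark}
A null row $\tilde x_i=0$ counts in (\ref{overlap}) like any other. A parenthesis in \cite[Theorem 3.2]{Runge} removes this row, which requires some care. If it is removed from the data, Theorem \ref{main} applies to the remaining matrix, under the same rank assumption. If it is removed only from (\ref{overlap}), the remaining $\lambda_i$ must have a sum less than $1$. For example, with $p=1$, $\tilde x_1=0$, $\tilde x_2=1$ and $\Nb=1/2$, the solution $b^*=\log(w_1/w_2)$ exists and $\lambda_2=1/2$.
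\end{remark}

We need two short lemmas, one for existence and one for convergence.

\begin{lemma}
\label{bounded}
If (\ref{overlap}) holds, then for every $c\ge0$ the following set is bounded:
\[
K_c=\{\theta\in\R^{p+1}\mid x_i\cdot\theta\le c\ \text{ for all } i\,,\ \ m\cdot\theta\ge-c\}\,.
\]
\end{lemma}

\begin{proof}
On $K_c$, the numbers $\lambda_i(c-x_i\cdot\theta)$ are nonnegative and their sum is $c-m\cdot\theta\le2c$. Each $x_i\cdot\theta$ is therefore bounded, and so is $\|\theta\|$.
\end{proof}

\begin{lemma}
\label{ineq}
For all $\varepsilon\ge0$ and $t,h\in\R$,
\[
h\,\big(g_\varepsilon(t+h)-e^t\big)\ \ge\ |h|\,e^t\big(1-e^{-|h|}-\varepsilon e^t\big)\,.
\]
\end{lemma}

\begin{proof}
The left side equals $he^t(1/a-1)$, with $a=e^{-h}+\varepsilon e^t>0$. Use $1/a\ge2-a$ if $h\ge0$, and $1/a\le e^{h}$ if $h<0$.
\end{proof}

\begin{proof}[Proof of the theorem]
\underline{i) The limit equations.} If $\theta$ solves (\ref{zero}), then $\lambda_i=w_ie^{x_i\cdot\theta}$ satisfies (\ref{overlap}). Conversely, assume (\ref{overlap}) from now on. If $Z(b)\le Z(0)=1$, every term of $Z(b)$ is at most $1$, so that $(-\Nb\cdot b,\ b)\in K_c$ with $c=-\log\min_iw_i$. By Lemma \ref{bounded}, the continuous function $Z$ attains its minimum. Every minimizer satisfies $\nabla Z=0$, which is (\ref{limit}), and this system has at most one solution by Proposition \ref{unique}. This proves (a).

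\medskip
\underline{ii) The MLE.} The terms of $l_s$ are positive and $\log(1+e^t)\ge t$. Hence, on the set $\{l_s\le l_s(0)\}$, all the numbers $x_i\cdot\beta$ and $-y_j\cdot\beta$ are at most some constant $c=c(s)\ge0$. Since $m$ is an average of the $y_j$, this set lies in $K_c$. Thus $l_s$ attains its minimum, at a single point by Proposition \ref{unique}.

\medskip
\underline{iii) The comparison.} Let $\theta$ be the solution of (\ref{normal}) for $\varepsilon=1/s$, and put
\[
d=\theta-\theta^*\,,\qquad t_i=x_i\cdot\theta^*\,,\qquad h_i=x_i\cdot d\,,\qquad r=\max_i|h_i|\,.
\]
The number $r$ is the left side of (\ref{bound}), and we may assume $r>0$. Subtract (\ref{zero}) at $\theta^*$ from (\ref{normal}) at $\theta$, and take the scalar product with $d$:
\[
\sum_i w_i\,h_i\big(g_\varepsilon(t_i+h_i)-e^{t_i}\big)=\varepsilon\sum_j v_j\,g_\varepsilon(y_j\cdot\theta)\,(-y_j\cdot d)\,.
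\]
A term on the right is positive only if $y_j\cdot d<0$, and then $g_\varepsilon(y_j\cdot\theta)\le e^{y_j\cdot\theta}\le e^{y_j\cdot\theta^*}$. Applying Lemma \ref{ineq} on the left, we get
\[
\sum_i w_ie^{t_i}\,|h_i|\big(1-e^{-|h_i|}\big)\ \le\ \varepsilon r\Big(\sum_i w_ie^{2t_i}+\kappa\sum_j v_je^{y_j\cdot\theta^*}\Big)\,.
\]
All the terms on the left are nonnegative. Keeping only one with $|h_i|=r$ gives $1-e^{-r}\le C/s$, which is (\ref{bound}).
\end{proof}

\subsection{Rescaled likelihood and first order term}

The proof of the theorem is complete. The same change of variables also gives the statements that accompany it in \cite{Runge}, beginning with Lemma 3.2 and Proposition 3.2 there.

\begin{proposition}
The function $\log L^*$ is strictly concave. Moreover, if $b\in\R^p$ and $\beta_0+\log s$ tends to the value (\ref{intercept}) as $s\to+\infty$, then $(es)^{|n^1|}L(\beta_0,b)\to L^*(b)$.
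\end{proposition}

\begin{proof}
The second derivative of $\log Z$ in a direction $u\ne0$ is the variance of the numbers $\tilde x_i\cdot u$ under weights proportional to $w_ie^{\tilde x_i\cdot b}$. It is positive, since the rank assumption prevents these numbers from being all equal. Next, locally uniformly in $\theta$ as $\varepsilon\to0$,
\[
l_s(\beta)-\log s=\sum_i w_i\frac{\log(1+\varepsilon e^{x_i\cdot\theta})}{\varepsilon}+\sum_j v_j\log(\varepsilon+e^{-y_j\cdot\theta})\ \longrightarrow\ \sum_i w_ie^{x_i\cdot\theta}-m\cdot\theta\,.
\]
When (\ref{intercept}) holds, the limit equals $1+\log Z(b)$. Multiply by $-|n^1|$ and exponentiate.
\end{proof}

We finally obtain \cite[Proposition 3.1]{Runge}, with its remainder $o(1/s)$ improved to $O(1/s^2)$.

\begin{proposition}
\label{first}
Assume (\ref{overlap}), let $b$ be the vector of slopes of $\hat\beta(s)$, and put
\[
S=\sum_i w_ie^{\tilde x_i\cdot b}\,,\qquad A_k=\sum_i w_ie^{k\tilde x_i\cdot b}(\tilde x_i-\Nb)\,,\qquad B=\sum_j v_je^{\tilde y_j\cdot b}(\tilde y_j-\Nb)\,.
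\]
As $s\to+\infty$, the difference between the two sides of (\ref{limit}) is
\[
\frac{A_1}{S}=\frac1s\left(\frac{A_2}{S^2}-\frac BS\right)+O\Big(\frac1{s^2}\Big)\,.
\]
\end{proposition}

\begin{proof}
By (\ref{bound}), $\theta$ stays bounded, so we may insert $g_\varepsilon(t)=e^t-\varepsilon e^{2t}+O(\varepsilon^2)$ in (\ref{normal}). The first coordinate gives $e^{\theta_0}=1/S+O(\varepsilon)$. Subtracting $\Nb$ times the first coordinate from the others and dividing by $e^{\theta_0}$ gives $A_1-\varepsilon e^{\theta_0}A_2+\varepsilon B=O(\varepsilon^2)$. Substitute the first relation in the second and divide by $S$.
\end{proof}

\begin{remark}
The order $1/s$ in Theorem \ref{main} cannot be improved. Take the predictors $(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$ in both classes, with $w$ uniform and $v=(2,1,1,5)/9$. Then $b^*=(\log2,\log2)$, and at this point both coordinates of $A_2/S^2-B/S$ equal $-16/243$. Since $A_1/S$ is a smooth function of $b$ vanishing at $b^*$, Proposition \ref{first} shows that the error on the slopes is of exact order $1/s$.
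\end{remark}

\section{Conclusion and perspectives}

After a shift of the intercept, the limit imbalanced equations are the case $\varepsilon=0$ of the logistic normal equations. One subtraction gives uniqueness, one bounded set gives existence, and a second subtraction gives convergence.

The constant $C$ depends only on the data and on the limit fit. The quality of the limit approximation can therefore be bounded without fitting the logistic model, a question raised in \cite{Runge}. We have favoured a short proof over a small constant, and the bound is conservative when some weight $w_ie^{x_i\cdot\theta^*}$ is small. Databases with many rare rows would call for a finer use of the terms discarded at the end of the proof.

\end{document}
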